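\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\WEL}{\mathsf{WEL}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\ACK}{\mathrm{ACKERMANN}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Per}{\mathsf{Per}}
\newcommand{\Seen}{\mathsf{Seen}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Conf}{\mathsf{Conf}}
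\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Lev}{\mathsf{Lev}}
\newcommand{\Dv}{\mathsf{Div}}
\newcommand{\ord}{\operatorname{ord}}

\title{Ensemble Logic without Variable Displacement:\\
Expressiveness, Periodic Models,\\ and Ackermann-Complete Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the window fragment of discrete linear Ensemble Logic $\EL(\Nat)$, in which quantified variables may occur in the lengths of $\Box_t$ and $\Diamond_t$ but all displacements are constant. On a given $\omega$-word, every $\EL(\Nat)$ formula is equivalent to a window formula if and only if the word is eventually constant or is not almost periodic. The fragment matches the full logic on almost all words, yet defines strictly fewer languages. Our main result concerns invariants: sentences saying that a closed formula in negation normal form, with no existential quantifier, holds at every position. We prove that satisfiability of window invariants is decidable and $\ACK$-complete under primitive recursive reductions, even over one proposition. Every satisfiable window invariant has a periodic model, but the least period has no primitive recursive bound in the size of the invariant. The problem becomes undecidable if we allow an initial condition, one existential quantifier, or variable displacement.
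\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical protocol consists largely of standing rules. These apply on every day of a record, and they constrain how soon something must happen or how long it must last. Before such rules are checked against data, one would like to know whether they can be obeyed at all.

Ensemble Logic~\cite{zhang} expresses such rules with exact displacement $\varphi_u$, bounded existence $\Diamond_t\varphi$, and bounded universality $\Box_t\varphi$. Its formulas are
\begin{equation}\label{eq:syntax}
\varphi,\psi::=p\mid\varphi_u\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\Diamond_t\varphi\mid\Box_t\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi,
\end{equation}
where $u$ and $t$ are additive terms. Droste and Zhang~\cite{dz} proved that satisfiability over $\Nat$ is $\Sigma^1_1$-complete, and that it is NP-complete for the existential fragment. That fragment has neither $\forall$ nor $\Box$, so it cannot state a standing rule. They attribute undecidability to the combination of displacement, bounded modalities and quantification, and they suggest looking for useful bounded fragments.

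We ask how far decidability extends on the universal side, and at what cost. The answer depends on whether a variable may serve as a displacement, or only as the length of a window. A window can reach an exact position only if the word supplies a landmark there. Words without sparse landmarks therefore look periodic to window formulas, and this yields a decision procedure for standing rules. On the other hand, standing rules can build their own landmarks, and they can do so up to Ackermannian distances.

\paragraph*{Contributions}
We define the window fragment and invariants in \S\ref{sec:syntax}, and prove a locality lemma in \S\ref{sec:horizon}. The results are as follows; see also Table~\ref{tab:results}.
\begin{enumerate}
\item We determine the words on which variable displacement can be eliminated, and show that it cannot be eliminated over all words (\S\ref{sec:position}).
\item We show that every satisfiable window invariant has a periodic model of at most Ackermannian period, so satisfiability is decidable (\S\ref{sec:upper}).
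\item We prove the matching lower bound: window invariants can force Ackermannian periods, and their satisfiability problem is $\ACK$-hard (\S\ref{sec:lower}).
\item We show that each of the three restrictions defining window invariants is needed for decidability (\S\ref{sec:undec}).
\end{enumerate}

\begin{table}[ht]
\caption{Satisfiability in $\EL(\Nat)$ and its fragments.}\label{tab:results}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Sentences}&\textbf{Satisfiability}&\textbf{Reference}\\
\midrule
all&$\Sigma^1_1$-complete&\cite{dz}\\
existential&NP-complete&\cite{dz}\\
window invariants&$\ACK$-complete&Corollary~\ref{cor:complete}\\
\quad with an initial condition&$\Pi^0_1$-complete&Theorem~\ref{thm:undec}(i)\\
\quad with one existential quantifier&undecidable&Theorem~\ref{thm:undec}(ii)\\
\quad with variable displacement&$\Pi^0_1$-complete&Theorem~\ref{thm:undec}(iii)\\
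\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

\subsection{Motivations from Protocol Rules}

The monitoring protocol used as the guiding example in~\cite{dz} says that
\[
\mathsf{Start}\to\Diamond_4\mathsf{Baseline}\wedge(\Box_{14}\mathsf{Dose})_1\wedge\mathsf{Review}_{28}
\]
holds on every day. Written this way, it is a window invariant. Such invariants may also reuse a quantified length. For instance,
\[
\forall n\,\forall z\,\bigl(\Box_{n+1}\mathsf{Dose}\to\Box_{z+1}(\mathsf{Stop}\to\Box_{n+1}\neg\mathsf{Dose})\bigr)
\]
requires each washout to last as long as any earlier course of treatment. Consistency becomes a real question once some rule demands activity, as $\Diamond_{90}\mathsf{Start}$ does.

\subsection{Comparison with neighbouring results}

The closest formalism is parametric $\mathsf{LTL}$~\cite{aelp}. Its decidability rests on using each parameter only as an upper bound or only as a lower bound, and exact parametric distances lead to undecidability. Window invariants may use a variable in both ways, add variables, and quantify them inside the formula. They give up initial conditions and unbounded eventualities instead. Satisfiability of safety metric temporal logic is also $\ACK$-complete~\cite{low}, but there the bounds are constants and the complexity comes from dense time.

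Several ingredients of our proofs have classical sources. The logical tameness of almost periodic words goes back to Semenov~\cite{semenov}, and Lemma~\ref{lem:horizon} is in the spirit of the results on finite transducers in~\cite{msu}. Deciding consistency through periodic solutions is Wang's idea~\cite{wang}; Kari and Moutot~\cite{km} reach periodic solutions through uniformly recurrent ones for tilings of low complexity. Lemma~\ref{lem:brown} iterates the argument behind Brown's lemma~\cite{brown}. The lower bound follows Stockmeyer's plan of first defining a long ruler~\cite{stockmeyer}, and the ruler is assembled from residue classes as in Toeplitz words~\cite{jk}. Our counter-machine clauses adapt those of~\cite{dz}. Universal Presburger sentences with a unary predicate were shown undecidable by Downey~\cite{downey}; Theorem~\ref{thm:undec}(iii) needs sentences that are also invariant under shifts.

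\section{Syntax and Semantics}\label{sec:syntax}

We use the conventions of~\cite{dz}. Terms are sums of binary numerals and variables ranging over $\Nat$, and $2t$ abbreviates $t+t$. Window lengths must be positive under every assignment. Formulas~\eqref{eq:syntax} over a finite set $\mathcal P$ of propositions are evaluated at a position $i$ of a word $\alpha\in(2^{\mathcal P})^\omega$ under an assignment $\eta$. The metric clauses are
\begin{align*}
(\alpha,\eta,i)\models\varphi_u&\iff(\alpha,\eta,i+\eta(u))\models\varphi,\\
(\alpha,\eta,i)\models\Diamond_t\varphi&\iff(\alpha,\eta,j)\models\varphi\text{ for some }j\in[i,i+\eta(t)),
\end{align*}
and $\Box_t\varphi$ is equivalent to $\neg\Diamond_t\neg\varphi$. We write $\alpha[i,j)$ for the factor $\alpha(i)\cdots\alpha(j-1)$. The size of a formula is its length, so the numerals in a formula of size $n$ sum to less than $2^n$. Unless stated otherwise, $\mathcal P$ is part of the input.

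\begin{definition}[Window fragment]
A \emph{window formula} is one in which no displacement subscript contains a variable. These formulas form the fragment $\WEL(\Nat)$. The \emph{depth} of a formula is its maximal nesting of $\Diamond$ and $\Box$.
\end{definition}

\begin{definition}[Rules and invariants]
A \emph{rule} is a closed formula whose negation normal form contains no $\exists$; both $\Diamond$ and $\Box$ are allowed. An \emph{invariant} is a sentence
\[
\Alw\varphi:=\forall x\,\Box_{x+1}\varphi,
\]
where $\varphi$ is a rule. If $\varphi\in\WEL(\Nat)$, we speak of a \emph{window rule} and a \emph{window invariant}.
\end{definition}

Windows can measure the distance to the nearest occurrence of a formula. Put
\[
\First_t\,\psi:=\Box_t\neg\psi\wedge\Diamond_{t+1}\psi,
\qquad
\Next_{t+1}\,\psi:=(\First_t\,\psi)_1 .
\]
At position $i$, the formula $\First_t\,\psi$ says that $i+t$ is the least position $\geq i$ satisfying $\psi$. The formula $\Next_t\,\psi$, defined for $t\geq2$, says that $i+t$ is the least such position $>i$.

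For $N\in\Nat$, let $\varphi^{\leq N}$ denote $\varphi$ read with all quantifiers ranging over $\{0,\dots,N\}$.

\begin{proposition}[Finite approximations]\label{prop:approx}
Let $\varphi\in\EL(\Nat)$ be a rule of size $n$, and put $h(N):=2^n+nN$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.5em]
\item The truth of $\varphi^{\leq N}$ at $i$ depends only on $\alpha[i,i+h(N))$.
\item $\varphi^{\leq N+1}$ implies $\varphi^{\leq N}$, and $\varphi$ holds at a position iff every $\varphi^{\leq N}$ holds there.
\end{enumerate}
\end{proposition}

\begin{proof}
When all variables are at most $N$, the subscripts of $\varphi$ sum to less than $h(N)$. This gives (i). Part (ii) follows by induction on the negation normal form. Under a fixed assignment, $\vee$ and $\Diamond_t$ are finite disjunctions, and finite unions commute with decreasing intersections.
\end{proof}

Write $f^{(m)}$ for the $m$-th iterate of $f$. The fast-growing functions are
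\[
F_0(x):=x+1,\qquad F_{k+1}(x):=F_k^{(x+1)}(x).
\]
They are monotone in $k$ and $x$. Each $F_k$ is primitive recursive, while $k\mapsto F_k(k)$ eventually exceeds every primitive recursive function. The class $\ACK$ consists of the problems decidable in time $F_{g(n)}(g(n))$ for some primitive recursive $g$. As usual for this class, hardness refers to primitive recursive many-one reductions~\cite{schmitz}.

\section{Bounded Horizons on Recurrent Words}\label{sec:horizon}

\begin{definition}[Recurrence]
A \emph{scale} for a window formula of size $n$ and depth $d$ is a sequence $\bar\ell$ of numbers $2^n=\ell_0\leq\ell_1\leq\dots\leq\ell_d$. A word $\alpha$ is \emph{$\bar\ell$-recurrent} if, for all $j<d$ and $i\in\Nat$, every factor of length $\ell_j$ that starts at a position $\geq i$ is a factor of $\alpha[i,i+\ell_{j+1})$.

A word is \emph{almost periodic} if every factor that occurs in it infinitely often does so with bounded gaps.
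\end{definition}

In an almost periodic word, the distance from a position to the next occurrence of a given factor, when there is one, is bounded. There are finitely many factors of each length. Hence, for every window formula, such a word is $\bar\ell$-recurrent for some scale $\bar\ell$.

\begin{lemma}[Horizon]\label{lem:horizon}
Let $\varphi$ be a window formula of depth $d$, let $\bar\ell$ be a scale for it, and put $N:=\ell_d$. Let $\alpha$ and $\beta$ be $\bar\ell$-recurrent.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.5em]
\item Suppose that $\alpha[i,i+N)=\beta[i',i'+N)$ and that $\min(\eta(x),N)=\min(\eta'(x),N)$ for all $x$. Then $(\alpha,\eta,i)\models\varphi$ iff $(\beta,\eta',i')\models\varphi$.
\item On $\alpha$, the formulas $\varphi$ and $\varphi^{\leq N}$ are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
Constant displacements commute with all other constructs. We may therefore assume that they occur only in atoms $p_c$ with $c<\ell_0$.

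We prove (i) for every subformula and all pairs of $\bar\ell$-recurrent words. For a subformula of depth $j$ we assume only that $\alpha[i,i+\ell_j)=\beta[i',i'+\ell_j)$. Atoms and Boolean connectives are immediate. For a quantifier, use the same value on both sides.

Consider $\Diamond_t\psi$ with $\psi$ of depth $j$, and put $s:=\ell_{j+1}-\ell_j+1\leq N$. Suppose $\psi$ holds in $\alpha$ at $i+m$. By recurrence, the factor of length $\ell_j$ at $i+m$ also starts at some $i+m'$ with $0\leq m'\leq m$ and $m'<s$. The induction hypothesis, applied to the pair $\alpha,\alpha$, shows that $\psi$ holds at $i+m'$. Thus
\[
(\alpha,\eta,i)\models\Diamond_t\psi\iff(\alpha,\eta,i+m)\models\psi\text{ for some }m<\min(\eta(t),s),
\]
and likewise for $\beta$. We have $\min(\eta(t),s)=\min(\eta'(t),s)$: if the assignments differ on a variable of $t$, both values of $t$ are at least $N$. For $m<s$, the factor of length $\ell_j$ at $i+m$ lies inside $\alpha[i,i+\ell_{j+1})$, so it equals the one at $i'+m$ in $\beta$. The induction hypothesis completes this case, and $\Box_t$ is dual.

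In particular, replacing a value above $N$ by $N$ does not change the truth of any subformula on $\alpha$. Part (ii) follows by induction.
\end{proof}

\section{Position of the Window Fragment in Ensemble Logic}\label{sec:position}

Two formulas are \emph{equivalent on $\alpha$} if they agree at all positions of $\alpha$ under all assignments. A window formula $\lambda$ without variables is a \emph{landmark} of $\alpha$ if it holds at infinitely many positions and the gaps between them are unbounded.

\begin{lemma}[Elimination by landmarks]\label{lem:landmark}
Fix $\lambda$. There is a translation of $\EL(\Nat)$ into $\WEL(\Nat)$, with linear increase in size, that preserves equivalence on every word having $\lambda$ as a landmark.
\end{lemma}

\begin{proof}
Take variables $y,z$ not occurring in the given formula, and put
\[
\gamma:=\Box_{y+1}\neg\lambda,\qquad\theta:=\First_{z+1}\,\gamma .
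\]
We claim that $\varphi_u$ is equivalent on these words to
\begin{equation}\label{eq:elim}
\exists y\,\exists z\,\bigl(\First_{u+1}\,\theta\wedge\Diamond_{u+1}(\theta_1\wedge\varphi)\bigr).
\end{equation}
We identify $u$ with its value. If \eqref{eq:elim} holds at $i$, then $i+u$ is the only position in $[i,i+u]$ satisfying $\theta_1$. So $\varphi$ holds there.

Conversely, suppose $\varphi$ holds at $i+u$. Choose a position $m>i+u$ satisfying $\lambda$, and let $y:=m-i$. Then $\gamma$ fails throughout $[i,m]$. As the gaps are unbounded, $\gamma$ holds at a least position $g>m$. Let $z+1:=g-(i+u+1)$. The only position in $[i,g)$ satisfying $\theta$ is then $i+u+1$, so \eqref{eq:elim} holds.

Since \eqref{eq:elim} contains $\varphi$ once, replacing every displacement in this way increases the size linearly.
\end{proof}

\begin{theorem}[Classification of words]\label{thm:words}
For an $\omega$-word $\alpha$, the following are equivalent.
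\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.5em]
\item Every $\EL(\Nat)$ formula is equivalent on $\alpha$ to a window formula.
\item For every $p\in\mathcal P$, the formula $p_x$ is equivalent on $\alpha$ to a window formula.
\item The word $\alpha$ is eventually constant or is not almost periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), and let $\alpha$ be almost periodic. By Lemma~\ref{lem:horizon}(i), the truth of $p_x$ at position $0$ is the same for all large $x$. Thus $\alpha$ is eventually constant, which proves (iii).

Assume (iii). If $\alpha$ is not almost periodic, some factor occurs infinitely often with unbounded gaps. The conjunction of displaced literals that spells this factor is a landmark, and Lemma~\ref{lem:landmark} gives (i).

Otherwise let $m$ be least such that $\alpha$ is constant on $[m,\infty)$. For $c\leq m$, let $\lambda^c$ spell $\alpha[c,c+m+1)$, and let $\lambda^{m+1}:=\bot$. For $c<m$ the formula $\lambda^c$ holds only at $c$. The formula $\lambda^m$ holds exactly on $[m,\infty)$, and these positions all satisfy the same formulas. Hence $\varphi_u$ is equivalent on $\alpha$ to
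\[
\bigvee_{c\leq m}\bigl(\Diamond_{u+1}(\lambda^c\wedge\varphi)\wedge\neg\Diamond_{u+1}\lambda^{c+1}\bigr),
\]
and (i) follows by induction.
\end{proof}

We next compare the languages defined by closed formulas.

\begin{lemma}\label{lem:lasso}
A closed window formula with an almost periodic model has an ultimately periodic model.
\end{lemma}

\begin{proof}
Let $\alpha$ be an $\bar\ell$-recurrent model, and let $N$ be the last entry of $\bar\ell$. Choose $m$ so that every factor of length at most $N$ starting at a position $\geq m$ occurs infinitely often. Choose $m'>m$ with $\alpha[m,m+N)=\alpha[m',m'+N)$. Then $\beta:=\alpha[0,m)\,\alpha[m,m')^\omega$ agrees with $\alpha$ on $[0,m'+N)$.

Let $i<m'$. A factor of $\beta$ of length $\ell_j$ starting at or after $i$ also starts in $\alpha$ at a position in $[i,m')\cup[m,m')$. By the choice of $m$, it occurs in $\alpha$ at or after $i$. It is therefore a factor of $\alpha[i,i+\ell_{j+1})=\beta[i,i+\ell_{j+1})$. Every suffix of $\beta$ equals one starting before $m'$, so $\beta$ is $\bar\ell$-recurrent. By Lemma~\ref{lem:horizon}(i), it is a model.
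\end{proof}

\begin{example}[An invariant outside $\WEL$]\label{ex:cube}
Over $\mathcal P=\{p\}$, the invariant
\[
\Alw\,\forall y\,\Diamond_{2y+2}\neg(p\leftrightarrow p_{y+1})
\]
defines the cube-free words. None of them is ultimately periodic. The Thue--Morse word is cube-free and almost periodic~\cite{as}. By Lemma~\ref{lem:lasso}, no window formula defines this language.
\end{example}

\begin{corollary}[Strict inclusion]
$\WEL(\Nat)$ defines strictly fewer languages than $\EL(\Nat)$. However, every $\EL(\Nat)$ formula is equivalent to a window formula of linear size on a set of words of uniform Bernoulli measure $1$.
\end{corollary}

\begin{proof}
Use Example~\ref{ex:cube}, and Lemma~\ref{lem:landmark} with $\lambda=p$, which is almost surely a landmark.
\end{proof}

\section{Periodic Models for Window Invariants}\label{sec:upper}

A model of an invariant need not be recurrent at any scale that we can bound. We show that it always has a long factor that is.

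Call a finite word \emph{$(\ell,\ell')$-uniform} if each of its factors of length $\ell$ occurs in each of its factors of length $\ell'$. This property passes to factors. Fix $\sigma\geq2$ and a function $f$ with $f(x)\geq x$, and define
\[
B_0:=f,\qquad B_{d+1}(x):=B_d^{(\sigma^x)}(x).
\]
Note that $B_d(x)\geq x$.

\begin{lemma}[Uniform factors]\label{lem:brown}
Let $\ell\geq1$, and let $v$ be a word of length $B_d(\ell)$ over at most $\sigma$ letters. There are numbers $\ell=\ell_0\leq\dots\leq\ell_d$ and a factor $w$ of $v$ of length $f(\ell_d)$ that is $(\ell_j,\ell_{j+1})$-uniform for every $j<d$.
\end{lemma}

\begin{proof}
For $d=0$ take $w=v$. Suppose the statement holds for $d$, and let $|v|=B_{d+1}(\ell)$. Put $n_m:=B_d^{(m)}(\ell)$. Let $m$ be least such that some factor $v'$ of $v$ of length $n_m$ has at most $m$ distinct factors of length $\ell$. The value $m=\sigma^\ell$ qualifies, and $m=0$ does not.

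By minimality, every factor of $v'$ of length $n_{m-1}$ has at least $m$ distinct factors of length $\ell$, hence all those of $v'$. So $v'$ is $(\ell,n_{m-1})$-uniform. Since $|v'|=B_d(n_{m-1})$, the induction hypothesis applies to $v'$ with starting value $\ell_1:=n_{m-1}$.
\end{proof}

\begin{theorem}[Periodic models]\label{thm:periodic}
Let $\varphi$ be a window rule of size $n$ and depth $d$. If $\Alw\varphi$ is satisfiable, it has a model $v^\omega$ with $|v|\leq F_{2d+3}(2^n)$.
\end{theorem}

\begin{proof}
Let $\alpha\models\Alw\varphi$. After discarding unused propositions, the alphabet has at most $\sigma:=2^n$ letters. Take $h$ from Proposition~\ref{prop:approx}, and put $f(x):=\sigma^{h(x)}+h(x)$. Apply Lemma~\ref{lem:brown} to the prefix of $\alpha$ of length $B_d(2^n)$. We obtain a scale $\bar\ell$ and a factor $w$ of length $f(N)$, where $N:=\ell_d$.

By the choice of $f$, two positions $m<m'$ of $w$ start the same factor of length $h(N)$. Put $v:=w[m,m')$ and $\beta:=v^\omega$. Then $w[m,m'+h(N))$ is a prefix of $\beta$. So every factor of $\beta$ of length at most $h(N)$ is a factor of $w$.

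This has two consequences. First, $\varphi^{\leq N}$ holds everywhere in $\alpha$, and hence everywhere in $\beta$, by Proposition~\ref{prop:approx}. Second, $\beta$ is $\bar\ell$-recurrent, because $h(N)\geq N$ and $w$ is $(\ell_j,\ell_{j+1})$-uniform for each $j<d$. Lemma~\ref{lem:horizon}(ii) now gives $\beta\models\Alw\varphi$.

We have $|v|\leq B_d(2^n)$. It remains to show that $B_j(x)\leq F_{2j+3}(x)$ for all $j$ and all $x\geq2^n$. For $j=0$,
\[
f(x)\leq x^{x+x^2}+x+x^2\leq2^{2^{2^x}}\leq F_3(x).
\]
For the induction step, put $k:=2j+3$. Then
\[
B_{j+1}(x)\leq F_k^{(x^x)}(x)\leq F_{k+1}(x^x)\leq F_{k+1}(F_{k+1}(x))\leq F_{k+2}(x).\qedhere
\]
\end{proof}

\begin{corollary}[Ackermannian upper bound]\label{cor:upper}
Satisfiability of window invariants is in $\ACK$. For each fixed depth it is primitive recursive.
\end{corollary}

\begin{proof}
Try all nonempty words $v$ up to the length given by Theorem~\ref{thm:periodic}. The word $v^\omega$ is $\bar\ell$-recurrent for $\ell_j:=2^n+j|v|$. By Lemma~\ref{lem:horizon}(ii), it suffices to evaluate $\varphi^{\leq\ell_d}$ at its first $|v|$ positions. The total time is elementary in $F_{2d+3}(2^n)$, and $d\leq n$.
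\end{proof}

\section{Ackermann-Hardness via Nested Rulers}\label{sec:lower}

Window rules can easily continue a computation once it has begun. The difficulty is to make it begin. An invariant has no initial condition, so it must force the start event to recur. It must also leave room for a whole computation between consecutive starts.

We build a ruler for this purpose from residue classes, where a \emph{class modulo $g$} is a set $\{i\in\Nat\mid i\equiv c\pmod g\}$. Each class, called a \emph{cell}, holds a sparser class, its \emph{marker}. The distance to the next marker splits the cell into new cells, and one more variable suffices to name them. We visit the cells depth first and double the marker spacing at every step. A sparser marker creates more cells, which in turn allow more doublings.

\paragraph*{The tree of cells}
Fix $k,r\geq1$. We define an ordered tree whose nodes are tuples $\nu$ of length at most $k$. Each node has a cell modulus $\kappa(\nu)$ and a marker modulus $\mu(\nu)$.
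\begin{itemize}
\item The root is the empty tuple $\varepsilon$, with $\kappa(\varepsilon)=2$ and $\mu(\varepsilon)=4r$.
\item If $|\nu|<k$, the children of $\nu$ are the tuples $\nu a$ with $a=\kappa(\nu),2\kappa(\nu),\dots,\mu(\nu)$, in this order. They have $\kappa(\nu a)=\mu(\nu)$.
\item At a node other than the root, $\mu$ is twice its value at the preceding node in preorder.
\end{itemize}
These clauses generate the tree depth first. A parent precedes its children, so $\kappa(\nu)$ divides $\mu(\nu)$. The tree is finitely branching and has height $k$, so it is finite. Let $\nu^*$ be its last node, and put $D:=\mu(\nu^*)$.

\begin{example}
Let $k=2$ and $r=1$. The first nodes are $\varepsilon,(2),(2,4),(2,8),(4)$, with marker moduli $4,8,16,32,64$. The node $(4)$ has $64/4=16$ children, so $D=2^{22}$.
\end{example}

\begin{lemma}[Growth]\label{lem:growth}
$D\geq F_{k-1}(r)$.
\end{lemma}

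\begin{proof}
The number of nodes in the subtree at $\nu$ depends only on $j=k-|\nu|$ and $b=\mu(\nu)/\kappa(\nu)$; call it $T_j(b)$. Indeed, a child that comes $t$ steps after its parent in preorder has ratio $2^t$. Hence $T_0(b)=1$ and
\[
T_{j+1}(b)=t_b,\qquad\text{where }t_0=1\text{ and }t_{m+1}=t_m+T_j(2^{t_m}).
\]
In particular, each $T_j$ is monotone and $t_m\geq m+1$.

We claim that $T_{j+1}(2x)\geq F_j(x)$ for $x\geq1$. For $j=0$ this follows from $T_1(b)=b+1$. Assume it for $j$. The sequence defining $T_{j+2}$ satisfies $t_{m+1}\geq T_{j+1}(2t_m)\geq F_j(t_m)$ and $t_{x-1}\geq x$. Thus $t_{2x}\geq F_j^{(x+1)}(x)=F_{j+1}(x)$.

The tree has $T=T_k(2r)$ nodes, so $D=2^{T-1}\cdot4r\geq T\geq F_{k-1}(r)$.
\end{proof}

\paragraph*{The ruler formula}
We use propositions $o,m^0,\dots,m^k$. The letters $a_1,\dots,a_k,e,g,s,z$ denote \emph{parameters} ranging over the integers $\geq2$. Formally, each stands for a term $x+2$ with its own variable $x$. For tuples $\nu$ of length at most $k$, define the cell and marker formulas by
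\[
K[\varepsilon]:=o,\qquad M[\nu]:=K[\nu]\wedge m^{|\nu|},\qquad K[\nu a]:=K[\nu]\wedge\Next_a\,M[\nu].
\]
The entries of $\nu$ may be sums of parameters or integers $\geq2$. In the latter case we identify these formulas with the sets of positions where they hold. Put also
\[
\Per_t\,\psi:=\Diamond_t\psi\wedge(\psi\to\Next_t\,\psi),\qquad
\Seen_t\,\psi:=\Diamond_z(\psi\wedge\Next_t\,\psi).
\]
The formula $\Per_t\,\psi$ holds everywhere iff $\psi$ defines a class modulo $t$. If $\psi$ defines a class modulo $g$, then $\Seen_t\,\psi$ is false for $t\neq g$, and it is true everywhere for $t=g$ and $z\geq g$. If $\psi$ holds nowhere, then $\Seen_t\,\psi$ is false.

Write $\nu_j:=(a_1,\dots,a_j)$ and
\[
\Last^j:=\bigwedge_{j\leq l<k}\Seen_{a_{l+1}}M[\nu_l].
\]
Let $\rho_{k,r}$ be the universal closure of the conjunction of the following formulas, for $0\leq j<k$:
\begin{align}
&\Per_2\,K[\varepsilon]\wedge\Per_{4r}\,M[\varepsilon],\tag{R1}\\
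&\Seen_e\,K[\nu_j]\wedge\Seen_g\,M[\nu_j]\ \to\ \Per_{2g}\,M[\nu_j\,e],\tag{R2}\\
&\Seen_e\,K[\nu_j]\wedge\Seen_{a_{j+1}+s}\,M[\nu_j]\wedge\Last^{j+1}\wedge\Seen_g\,M[\nu_k]\notag\\
&\hspace{14em}\to\ \Per_{2g}\,M[\nu_j\,(a_{j+1}+e)].\tag{R3}
\end{align}
Clause (R2) passes from a node to its first child. Clause (R3) passes from the last leaf below a node to that node's next sibling. All clauses are quantifier-free, so $\rho_{k,r}$ is a window rule. It has depth $k+2$ and size $2^{O(k)}+O(\log r)$.

Call a node $\nu$ \emph{correct} in a word if $K[\nu]$ is a class modulo $\kappa(\nu)$ and $M[\nu]$ is a class modulo $\mu(\nu)$.

\begin{lemma}[Correctness of the ruler]\label{lem:ruler}
A word satisfies $\Alw\rho_{k,r}$ iff every node is correct in it. Such a word exists.
\end{lemma}

\begin{proof}
\textbf{Splitting a cell.} Let $\nu$ be correct, with $|\nu|<k$. For $2\leq a\leq\mu(\nu)$, the formula $\Next_a\,M[\nu]$ defines the class $\{i\mid i+a\in M[\nu]\}$ modulo $\mu(\nu)$. For larger $a$ it holds nowhere. Since $M[\nu]\subseteq K[\nu]$, this class lies inside $K[\nu]$ if $\kappa(\nu)$ divides $a$, and is disjoint from $K[\nu]$ otherwise. We conclude:
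\begin{quote}
$(*)$ The sets $K[\nu a]$ for the children $\nu a$ of $\nu$ are classes modulo $\kappa(\nu a)$, and they partition $K[\nu]$. For every other $a\geq2$, the set $K[\nu a]$ is empty.
\end{quote}

\textbf{Existence.} Let $o$ hold at the even positions. We choose $m^0,\dots,m^k$ in turn. Suppose all nodes of length less than $j$ are correct. The cells of the nodes of length $j$ do not depend on $m^j,\dots,m^k$, and by $(*)$ they are pairwise disjoint classes with the required moduli. Inside each such cell $K[\nu]$ choose one class modulo $\mu(\nu)$. Let $m^j$ hold on the union of the chosen classes. All nodes of length $j$ are then correct.

\textbf{The clauses force correctness.} Assume $\Alw\rho_{k,r}$, and argue along the preorder. The root is correct by (R1). Let $\nu'$ follow $\nu$, and suppose all nodes up to $\nu$ are correct. By $(*)$ for the parent of $\nu'$, the set $K[\nu']$ is a class modulo $\kappa(\nu')$. Take $z=D$ and $g=\mu(\nu)$.

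If $\nu$ is not a leaf, then $\nu'=\nu\,\kappa(\nu)$. Use (R2) with $\nu_j=\nu$ and $e=\kappa(\nu)$.

If $\nu=(a_1,\dots,a_k)$ is a leaf, let $j$ be greatest with $a_{j+1}<\mu(\nu_j)$. Then $\nu'=\nu_j\,(a_{j+1}+\kappa(\nu_j))$, and $a_{l+1}=\mu(\nu_l)$ for $j<l<k$. Use (R3) with $e=\kappa(\nu_j)$ and $s=\mu(\nu_j)-a_{j+1}\geq2$.

In both cases the premise holds at every position. Hence $\Per_{2g}\,M[\nu']$ holds everywhere. As $2g=\mu(\nu')$, the node $\nu'$ is correct.

\textbf{Correctness implies the clauses.} Suppose all nodes are correct. Then (R1) holds everywhere. By $(*)$, both $K[\nu]$ and $M[\nu]$ are empty whenever the tuple $\nu$ is not a node.

If the premise of (R2) holds somewhere, then $\nu_j$ is a node, $e=\kappa(\nu_j)$ and $g=\mu(\nu_j)$. So $\nu_j\,e$ is the next node in preorder, and its marker modulus is $2g$.

If the premise of (R3) holds somewhere, then $\nu_k$ and its prefixes are nodes, $e=\kappa(\nu_j)$ and $g=\mu(\nu_k)$. The second conjunct shows that $\nu_{j+1}$ is not a last child. The third shows that $\nu_k$ is the last leaf in the subtree at $\nu_{j+1}$. So $\nu_j\,(a_{j+1}+e)$ follows $\nu_k$ in preorder, and its marker modulus is $2g$.

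In both cases the conclusion holds because the new node is correct.
\end{proof}

\begin{theorem}[Long periods]\label{thm:long}
The window invariant $\Alw\rho_{k,r}$ is satisfiable, and each of its ultimately periodic models has period at least $F_{k-1}(r)$. Hence no primitive recursive function of the size bounds the least period of a model of a satisfiable window invariant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ruler} there is a model, and in every model $M[\nu^*]$ is a class modulo $D$. Truth at a position depends only on the suffix starting there. So every eventual period is a multiple of $D$, and Lemma~\ref{lem:growth} applies. For the last assertion take $r=k$.
\end{proof}

\paragraph*{Running a counter machine}
Let $\mathcal M$ be a deterministic two-counter machine. It starts in $(q_0,0,0)$ and has halting states $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. We use its states and two further symbols $c,c'$ as new propositions, and put
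\[
\Conf_q(x,y):=q\wedge\First_{x+1}\,c\wedge\First_{y+1}\,c',\qquad\Init:=\Conf_{q_0}(0,0).
\]
Each branch of an instruction has the form $(q,t_1,t_2)\mapsto(q',t_1',t_2')$ for terms in $x,y$. For the first counter, $(t_1,t_1')$ is $(x,x+1)$ for an increment, $(x+1,x)$ for a decrement, and $(0,0)$ for a successful zero test, while $t_2=t_2'=y$. The second counter is symmetric. Let $\chi_{\mathcal M}$ be the universal closure of the conjunction of $\neg q_{\mathrm{rej}}$ and all clauses
\[
\Conf_q(t_1,t_2)\to\Diamond_{t_1+t_2+3}\,\Conf_{q'}(t_1',t_2').
\]

The \emph{block} of a configuration $(q,x,y)$ has length $x+y+2$. It carries $q$ at offset $0$, $c$ at offset $x+1$, $c'$ at offset $y+1$, and nothing else. The \emph{transcript} of $\mathcal M$ is the concatenation of the blocks of its run.

\begin{lemma}[Simulation]\label{lem:machine}
If $\mathcal M$ rejects, then $\Init$ holds at no position of any model of $\Alw\chi_{\mathcal M}$. If $\mathcal M$ runs forever, its transcript is a model. If $\mathcal M$ accepts, every infinite concatenation of transcripts and empty letters is a model.
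\end{lemma}

\begin{proof}
In a model, if the formula of a configuration holds somewhere, so does the formula of its successor. Since $q_{\mathrm{rej}}$ holds nowhere, the first assertion follows. In the words of the other two assertions, $\Conf_q(x,y)$ holds exactly where a block of $(q,x,y)$ begins. Unless $q=q_{\mathrm{acc}}$, the successor block begins $x+y+2$ positions later.
\end{proof}

\begin{theorem}[$\ACK$-hardness]\label{thm:hard}
Satisfiability of window invariants is $\ACK$-hard, even over a single proposition.
\end{theorem}

\begin{proof}
Let $L\in\ACK$. Two-counter machines simulate Turing machines with elementary overhead~\cite{minsky}. A fixed elementary overhead on $F_k(k)$ is absorbed by adding a constant to $k$. So from an input $w$ we can compute, primitive recursively, a machine $\mathcal M$ and a number $k\geq1$ with the following properties: $\mathcal M$ halts after $t$ steps, where $(t+1)(t+2)\leq F_k(k)$, and it accepts iff $w\in L$. Its transcript has length at most $(t+1)(t+2)$.

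Use the ruler of height $k+1$ with $r=k$, so that $D\geq F_k(k)$ by Lemma~\ref{lem:growth}. Let $\xi$ be the universal closure of
\[
\Last^0\wedge M[\nu_{k+1}]\to\Init .
\]
In a model of the ruler, the premise forces $\nu_{k+1}=\nu^*$. Thus $\Alw\xi$ says there exactly that $\Init$ holds throughout $M[\nu^*]$, a class modulo $D$. Consider
\[
\Alw(\rho_{k+1,k}\wedge\xi\wedge\chi_{\mathcal M}).
\]
If $\mathcal M$ rejects, this invariant is unsatisfiable by Lemmas~\ref{lem:ruler} and~\ref{lem:machine}. If $\mathcal M$ accepts, take a model of the ruler and, on the new propositions, start a transcript at each position of $M[\nu^*]$. The transcripts have length at most $D$, so they do not overlap. The result is a model.

Finally we replace propositions $p^1,\dots,p^n$ by a single $p$. Code a letter with truth values $b_1,\dots,b_n$ by the string $110\,b_10\cdots b_n0$ of length $b:=2n+3$. Put $S:=p\wedge p_1$. The rule
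\[
\zeta:=\Diamond_bS\wedge\Bigl(S\to S_b\wedge\bigwedge_{l=1}^{n+1}\neg p_{2l}\Bigr)
\]
holds everywhere in a coded word, and $S$ marks the beginnings of the codes. Conversely, a model of $\Alw\zeta$ is a coded word from its first $S$ onwards. Given a window rule $\varphi$, form $\widehat\varphi$ by replacing $p^l$ with $p_{2l+1}$, multiplying all original subscripts by $b$, and restricting each window to the positions satisfying $S$. By induction, $\widehat\varphi$ holds at the beginning of the $i$-th code iff $\varphi$ holds at $i$. Hence $\Alw\varphi$ is satisfiable iff the window invariant $\Alw(\zeta\wedge(S\to\widehat\varphi))$ is.
\end{proof}

\begin{corollary}[Complexity classification]\label{cor:complete}
Satisfiability of window invariants is $\ACK$-complete. In particular, it is decidable but not primitive recursive.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:upper} and Theorem~\ref{thm:hard}.
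\end{proof}

\section{Three Undecidable Extensions}\label{sec:undec}

The first two extensions below are routine consequences of Lemma~\ref{lem:machine}. For the third we use the origin-constrained domino problem. Its input is a finite set $T$, relations $H,V\subseteq T^2$, and $t^0\in T$. It asks for a map $\tau:\Nat^2\to T$ with $\tau(0,0)=t^0$ such that $(\tau(a,b),\tau(a+1,b))\in H$ and $(\tau(a,b),\tau(a,b+1))\in V$ for all $a,b$.

\begin{lemma}[see~\cite{bgg}]\label{lem:domino}
The origin-constrained domino problem is $\Pi^0_1$-complete.
\end{lemma}

\begin{theorem}[Limits of decidability]\label{thm:undec}
Satisfiability is
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.5em]
\item $\Pi^0_1$-complete for sentences $\psi\wedge\Alw\varphi$, where $\varphi$ is a window rule and $\psi$ has no variables;
\item undecidable for sentences $\Alw(\varphi\wedge\exists z\,\Diamond_{z+1}\psi)$, with $\varphi$ and $\psi$ as in \textup{(i)};
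\item $\Pi^0_1$-complete for invariants $\Alw\varphi$ of $\EL(\Nat)$, even if $\varphi$ has only one quantifier.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Upper bounds.} A sentence $\Phi$ as in (i) or (iii) is itself a rule. By Proposition~\ref{prop:approx}, its models are the intersection of the decreasing clopen sets defined by the $\Phi^{\leq N}$. By compactness, $\Phi$ is satisfiable iff each $\Phi^{\leq N}$ is, and this can be decided for each $N$.

\textbf{(i)} By Lemma~\ref{lem:machine}, $\Init\wedge\Alw\chi_{\mathcal M}$ is satisfiable iff $\mathcal M$ does not reject.

\textbf{(ii)} By the same lemma, $\Alw(\chi_{\mathcal M}\wedge\exists z\,\Diamond_{z+1}\Init)$ is satisfiable if $\mathcal M$ accepts and unsatisfiable if $\mathcal M$ rejects. These two sets of machines are recursively inseparable.

\textbf{(iii)} We reduce from Lemma~\ref{lem:domino}, using the tiles and two symbols $v^2,v^3$ as propositions. For $\pi\in\{2,3\}$ and a positive term $X$, put
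\[
\Dv^\pi(X):=\bigvee_{0<j<\pi^2}\neg\bigl(v^\pi\leftrightarrow(v^\pi)_{jX}\bigr),\qquad
\Lev(X):=\bigwedge_{\pi\in\{2,3\}}\bigl(\Dv^\pi(X)\wedge\neg\Dv^\pi(\pi X)\bigr).
\]
Let $H(t)$ and $V(t)$ be the disjunctions of the $H$-successors and the $V$-successors of a tile $t$. Put $X:=x+1$. The rule $\varphi$ says that exactly one tile holds, that $\Lev(1)\to t^0$, and that for all $x$ we have $\Diamond_{6X}\Lev(X)$ and
\[
\bigwedge_{t\in T}\Bigl(\Lev(X)\wedge t\to\Box_{18X}\bigl[(\Lev(X)\to t)\wedge(\Lev(2X)\to H(t))\wedge(\Lev(3X)\to V(t))\bigr]\Bigr).
\]

Suppose $\Alw\varphi$ has a model. For each $X\geq1$, the formula $\Lev(X)$ holds infinitely often, with gaps at most $6X$. All these positions therefore carry the same tile $t(X)$. Every window of length $18X$ contains positions satisfying $\Lev(2X)$ and $\Lev(3X)$. Hence $\tau(a,b):=t(2^a3^b)$ is a solution.

Conversely, let $\tau$ be a solution, and write $\ord_\pi n$ for the exponent of $\pi$ in $n$. At position $n-1$ place the tile $\tau(\ord_2n,\ord_3n)$, and let $v^\pi$ hold iff $\ord_\pi n$ is odd. Put $a:=\ord_\pi X$. If $\ord_\pi n<a$, all numbers $n+jX$ have the same exponent. Otherwise the numbers $(n+jX)/\pi^a$ with $0\leq j<\pi^2$ cover all residues modulo $\pi^2$, so the exponents $a$ and $a+1$ both occur. Thus $\Dv^\pi(X)$ holds at $n-1$ iff $\ord_\pi n\geq\ord_\pi X$.

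It follows that $\Lev(X)$ holds at $n-1$ iff $n$ and $X$ have the same exponents of $2$ and $3$. This is so whenever $n\equiv Y\pmod{6Y}$, where $Y:=2^{\ord_2X}3^{\ord_3X}\leq X$. Hence $\Diamond_{6X}\Lev(X)$ holds everywhere. The remaining conjuncts hold because $\tau$ is a solution.
\end{proof}

\section{Discussion: Remaining Limits}

For window rules of fixed depth $d\geq3$, Theorems~\ref{thm:periodic} and~\ref{thm:long} place the growth of the least period between levels $d-3$ and $2d+3$ of the fast-growing hierarchy. We have not determined the exact level. The ruler also uses more variables as its height grows, and we do not know whether a fixed number of variables suffices for $\ACK$-hardness.

\section{Conclusion}

The first contribution identifies what variable displacement adds to Ensemble Logic. Windows can replace it on every word with a landmark and on every eventually constant word, and on no other word.

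The second contribution is a decidable class of universal specifications. Window invariants allow nested quantification, addition, and reuse of lengths, yet they have a periodic model whenever they have a model.

The third contribution is the lower bound. Nested rulers force Ackermannian periods, and deciding the consistency of window invariants is $\ACK$-complete. Decidability thus extends beyond the existential fragment of~\cite{dz} to these standing rules, but no primitive recursive algorithm exists for them. It is lost as soon as one adds an initial condition, an unbounded eventuality, or variable displacement.

\begin{thebibliography}{99}
\small
\bibitem{as} J.-P. Allouche and J. Shallit. \emph{Automatic Sequences}. Cambridge University Press, 2003.
\bibitem{aelp} R. Alur, K. Etessami, S. La Torre, and D. Peled. Parametric temporal logic for ``model measuring''. \emph{ACM Trans. Comput. Log.}, 2(3):388--407, 2001.
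\bibitem{bgg} E. B\"orger, E. Gr\"adel, and Y. Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{brown} T. C. Brown. An interesting combinatorial method in the theory of locally finite semigroups. \emph{Pacific J. Math.}, 36:285--289, 1971.
\bibitem{downey} P. J. Downey. Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University, 1972.
\bibitem{dz} M. Droste and G.-Q. Zhang. Discrete linear Ensemble Logic: Decidability, expressiveness, and axiomatization. arXiv:2608.11496, 2026.
\bibitem{jk} K. Jacobs and M. Keane. 0-1-sequences of Toeplitz type. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 13:123--131, 1969.
\bibitem{km} J. Kari and E. Moutot. Decidability and periodicity of low complexity tilings. In \emph{Proc. STACS}, 2020.
\bibitem{low} R. Lazi\'c, J. Ouaknine, and J. Worrell. Zeno, Hercules, and the Hydra: Safety metric temporal logic is Ackermann-complete. \emph{ACM Trans. Comput. Log.}, 17(3), 2016.
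\bibitem{minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{msu} An. Muchnik, A. Semenov, and M. Ushakov. Almost periodic sequences. \emph{Theoret. Comput. Sci.}, 304:1--33, 2003.
\bibitem{schmitz} S. Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Comput. Theory}, 8(1), 2016.
\bibitem{semenov} A. L. Semenov. On certain extensions of the arithmetic of addition of natural numbers. \emph{Math. USSR-Izv.}, 15(2):401--418, 1980.
\bibitem{stockmeyer} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{wang} H. Wang. Proving theorems by pattern recognition II. \emph{Bell System Tech. J.}, 40:1--41, 1961.
\bibitem{zhang} G.-Q. Zhang. Temporal Ensemble Logic. arXiv preprint, 2024.
\end{thebibliography}

\end{document}
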